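# POINTWISE RATES AND EXCEPTIONAL SETS IN NONPARAMETRIC IDENTIFICATION OF MULTICHANNEL HAMMERSTEIN SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum of the nonlinear characteristics of a stable multichannel Hammerstein system is recovered, up to an additive constant, from $n$ observations. The characteristics are Borel functions. The inputs are white, but different channels may have dependent inputs.

Suppose that the input density is locally bounded away from zero and that the characteristics are differentiable almost everywhere. Then, for any number of channels, one algorithm converges almost surely at the rate $n^{-1/4}(\log n)^{3/2}$ at every point of differentiability. For $0<s<1$ it attains $n^{-1/(4-s)}$ at those points of differentiability whose coordinates avoid a set of Hausdorff dimension at most $s$. No algorithm guarantees a smaller dimension, even for two channels. The rate $n^{-1/3}$ conjectured by Greblicki and Pawlak can fail on a set of dimension one.

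Without the two assumptions, we obtain rates at almost every point of differentiability. They are $(\log\log n/n)^{1/3}$ if the inputs have a density, and $n^{-1/3}(\log n)^{1/6+\delta}$, for any $\delta>0$, if their distribution is arbitrary. Neither the first rate nor the exponent $1/6$ can be improved. The algorithms are not computationally efficient.

## 1. Introduction

The system examined here consists of $d\ge2$ parallel channels. In the $j$th channel the input passes through a memoryless characteristic $m_j$ and then through a stable linear filter. Only the inputs and the noisy sum of the channel outputs are measured.

Greblicki and Pawlak [9] studied this system for $d=2$. They allowed Borel characteristics, differentiable only where they are estimated, and placed no smoothness condition on the input density. For a kernel estimate they gave the rate $n^{-1/3}$ for independent inputs and $n^{-1/4}$ for dependent ones, and noted that the latter becomes $n^{-1/(2+d)}$ for $d$ channels. In their Remark 2 they conjectured that, owing to additivity, $n^{-1/3}$ is attainable for dependent inputs too.

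One-dimensional rates in additive regression are well known under global smoothness conditions; see Stone [18], Mammen, Linton and Nielsen [15], and Horowitz, Klemelä and Mammen [10]. Additive systems are identified in Bai and Chan [2]. Wahl [21] admits nuisance components of low smoothness, and Ferrere, Gamboa and Loubes [6] treat unknown dependent designs. Both study integrated errors over global smoothness classes. The pointwise results of Krzyżak and Pawlak [12] and Kpotufe and Garg [11] need only local smoothness, but do not exploit additivity.

The setting of [9] is difficult for the following reason. To exploit additivity one must use observations far from the point of interest, where the characteristics may be arbitrarily rough. The density can oscillate together with them, so that the system no longer looks additive.

We show that the two exponents of [9] are the ends of a continuous scale, and that this scale does not depend on the number of channels. Our almost sure rates are listed below; "almost all" refers to the input distribution.

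| Assumptions | Points of differentiability | Rate |
|---|---|---|
| Density locally bounded below, characteristics differentiable a.e. | all | $n^{-1/4}(\log n)^{3/2}$ |
| The same | coordinates outside a set of dimension at most $s<1$ | $n^{-1/(4-s)}$ |
| Any density | almost all | $(\log\log n/n)^{1/3}$ |
| Any distribution | almost all | $n^{-1/3}(\log n)^{1/6+\delta}$ |

Section 4 shows that the exponent $1/4$, the dimension $s$, the third rate and the exponent $1/6$ are optimal. Thus the conjecture, read under the assumptions of [9, Theorem 2], is false. At almost every point of differentiability, however, $d$ channels with a joint density admit exactly the best almost sure rate for one channel.

Several of our tools are borrowed.

- Predictors that abstain outside a set are due to Freund et al. [7]. They were used to obtain guarantees on many subsets at once by Tosh and Hsu [20]; see also [19]. Our weight update has the product form of [4].
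- The correction step follows Blum, Luby and Rubinfeld [3], and the accuracy level is chosen as in [13, 8].
- The lower bounds use confounding at an invisible scale [17], moment matching [14], infinite random perturbations [1], and a change of measure in the manner of Farrell [5].

## 2. Identification Algorithms

The input vectors $X_t=(X_{t,1},\dots,X_{t,d})$, $t=\dots,-1,0,1,\dots$, are independent with common distribution $\mu$. Its density, if there is one, is denoted by $f$. The output is

$$Y_t=\sum_{j=1}^d\sum_{i=0}^\infty g_{i,j}W_{t-i,j}+\varepsilon_t,\qquad W_{t,j}=m_j(X_{t,j})+\eta_{t,j}. \tag{1}$$

The noise vectors $(\eta_{t,1},\dots,\eta_{t,d},\varepsilon_t)$ are independent, identically distributed, and independent of the inputs. Throughout, the $m_j$ are Borel functions and, for some $\varrho<1$,

$$g_{0,j}=1,\qquad |g_{i,j}|\le C\varrho^i,\qquad EW_{t,j}^2+E\varepsilon_t^2<\infty. \tag{2}$$

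We take the inputs to lie in $(0,1)^d$. Inputs in $R^d$ are brought there by applying the logistic function to each coordinate. This affects none of the properties used below, and sends the origin to $(1/2,\dots,1/2)$.

Put $m(x)=\sum_jm_j(x_j)$ and $\zeta_t=Y_t-m(X_t)$. Let $\gamma$ be the unique root of $E\tanh(\zeta_t-\gamma)=0$. We estimate

$$\psi(x)=m(x)+\gamma .$$

Like the regression function in [9], it differs from $m$ by a constant.

A point $u$ is *regular* for $m_j$ if $m_j(y)-m_j(u)=O(|y-u|)$ as $y\to u$. Every point of differentiability is regular. Let $D$ be the set of $x$ such that $x_j$ is regular for $m_j$ for each $j$.

Lebesgue measure is denoted by $|\cdot|$. A dyadic interval $I\subset[0,1)$ is half-open, and has *rank* $p$ if $|I|=2^{-p}$. The tent function $\Lambda_I$ vanishes outside $I$, equals 1 at its midpoint, and is linear on each half. By a median we mean the smallest one. Positive constants $c,C$ may depend on the system and on sets fixed in a proof, but not on the sample size or the level $l$ introduced below.

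For $k\ge1$ put

$$h=2^{-k},\qquad J=2\lceil\log k\rceil+5,\qquad N=J8^k .$$

Given $n$, take the largest $k$ with $2N\le n$. Then $N\asymp n$ and $h\asymp(\log\log n/n)^{1/3}$. We use the first $2N$ observations and number them $t=1-N,\dots,N$.

**Step 1: models.** A *table* $z$ of depth $i$ assigns an integer $z_I$ to each dyadic interval of rank at most $i$. Let $|z|_p$ be the sum of $|z_I|$ over the intervals of rank $p$. A table describes a set and a function:

$$A(z)=(0,1)\setminus\bigcup_{z_I\ne0}I,\qquad a_z=2^{-i}\sum_I\frac{z_I\Lambda_I}{(i-\operatorname{rank}I+1)^2}.$$

A *model* is a pair $e=(R_e,\phi_e)$, where $R_e$ is a product of $d$ sets of the form $A(z)$. It predicts $\phi_e(x)$ on $R_e$ and abstains elsewhere. There are two kinds of models. In both, $c_0$ is a dyadic rational.

- In the first kind, $\phi_e(x)=c_0+\sum_ja_{z^j}(x_j)$ for $d$ further tables $z^j$.
- For the second kind, split the times $t\le0$ into $J$ consecutive blocks of length $8^k$. In each block fit, by least squares on the observations with $X_t\in R_e$, an additive function whose components are constant on intervals of rank $k$. Break ties by least $L_2$ norm. Then $\phi_e$ is $c_0$ plus the pointwise median of the $J$ fits.

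We put a probability $\pi$ on the models, treating different descriptions as different models. Let $\omega(i)=1/((i+1)(i+2))$ for $i\ge0$. For each table, draw its depth and then the numbers $|z|_p$ from $\omega$. Draw the entries of rank $p$ uniformly among the integer vectors with that value of $|z|_p$. Take $c_0=\pm a2^{-i}$, with $a$ and $i$ drawn from $\omega$. Choose the sign and the kind by fair coins. Apart from the stated conditioning, all draws are independent.

**Step 2: comparison of models.** For each level $l=0,\dots,k$ put

$$r_l=2^lh,\qquad \tau_l=\frac{r_l}{(l+2)^2},\qquad \operatorname{sg}_l(a)=\operatorname{sign}(a)\,1\{|a|>r_l\}.$$

Start from $w_1=\pi$. For $t=1,\dots,N$ define

$$v_t(e|x)=\frac{w_t(e)1\{x\in R_e\}}{\sum_{e'}w_t(e')1\{x\in R_{e'}\}},\qquad w_{t+1}(e)=w_t(e)\,(1+\tau_lA_t(e)), \tag{3}$$

where, with all functions evaluated at $X_t$,

$$A_t(e)=1\{X_t\in R_e\}\sum_{e'}v_t(e'|X_t)\operatorname{sg}_l(\phi_e-\phi_{e'})\tanh\Big(Y_t-\frac{\phi_e+\phi_{e'}}2\Big). \tag{4}$$

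Thus two models compete only where both predict and their predictions differ by more than $r_l$. Let $\hat\psi_l(x)$ be the median of the numbers $\phi_e(x)$ under the weights $N^{-1}\sum_{t=1}^Nv_t(e|x)$.

**Step 3: correction.** Call the dyadic intervals with length in $(\tau_l/2,\tau_l]$ *short*. Let $\tilde\psi_l(x)$ be the median of

$$\sum_{j=1}^d\hat\psi_l(z_1,\dots,z_{j-1},y_j,z_{j+1},\dots,z_d)-(d-1)\hat\psi_l(z). \tag{5}$$

Here $z$ is uniform on $(0,1)^d$, each $y_j$ is uniform on the short interval containing $x_j$, and all are independent.

**Step 4: choice of level.** Take the smallest $l$ such that the intervals $\hat\psi_{l'}(x)\pm5dr_{l'}$, $l\le l'\le k$, have a common point. Let $\hat\psi(x)$ be the midpoint of their intersection. Define $\tilde\psi(x)$ from the $\tilde\psi_l(x)$ in the same way. For either estimate,

$$\text{if each level } l'\ge l \text{ has error at most } 5dr_{l'}, \text{ the final error is at most } 10dr_l. \tag{6}$$

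Neither estimate uses any knowledge of the filters, the noise or $\mu$.

## 3. Convergence of the Identification Algorithms

**Theorem 1** Let (1) and (2) hold. Let $\mu$ have a density bounded away from zero on compact subsets of $(0,1)^d$, and let each $m_j$ be differentiable almost everywhere.

(a) For every $x\in D$,

$$\tilde\psi(x)-\psi(x)=O\big(n^{-1/4}(\log n)^{3/2}\big)\quad\text{almost surely.}$$

(b) For every $0\le s<1$ there is a nonrandom set $E_s\subset(0,1)$ of Hausdorff dimension at most $s$, depending on the system, such that

$$\tilde\psi(x)-\psi(x)=O\big(n^{-1/(4-s)}\big)\quad\text{almost surely}$$

for every $x\in D$ with no coordinate in $E_s$.

The next theorem assumes nothing about the size of $D$.

**Theorem 2** Let (1) and (2) hold.

(a) If $\mu$ has a density, then for $\mu$-almost every $x\in D$,

$$\hat\psi(x)-\psi(x)=O\big((\log\log n/n)^{1/3}\big)\quad\text{almost surely.}$$

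(b) For arbitrary $\mu$, every $\delta>0$ and $\mu$-almost every $x\in D$,

$$\hat\psi(x)-\psi(x)=O\big(n^{-1/3}(\log n)^{1/6+\delta}\big)\quad\text{almost surely.}$$

**Remark 1** If $x$ and $x'$ differ only in the $j$th coordinate, then $\psi(x)-\psi(x')=m_j(x_j)-m_j(x'_j)$. Hence Theorem 1 also recovers each characteristic separately, up to a constant. If $m$ vanishes at a known point of $D$, then $\gamma$ is removed by subtracting the estimate at that point. In both cases the slower of the rates at the two points applies.

The proofs rest on two lemmas. The first says that a model which is accurate on its own set makes $\hat\psi_l$ accurate on most of that set, whatever happens elsewhere.

**Lemma 1** There are constants $C,k_0,l_0$, depending only on the system, such that for $k\ge k_0$, $l_0\le l\le k$ and every model $e=(R,\phi)$,

$$E\mu\{x\in R:|\hat\psi_l(x)-\psi(x)|>2r_l\}\le C\,\frac{1+\log(1/\pi(e))}{N\tau_lr_l}+C\,\frac{\Delta_l}{r_l}, \tag{7}$$

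where

$$\Delta_l=E\int_R\min(|\phi-\psi|,1)\,1\{|\phi-\psi|>r_l/4\}\,d\mu .$$

**Proof.** We drop the index $l$ and put $L=k^2$. For large $k$ we have $\tau L\le1$ at all levels.

The comparison in (4) is antisymmetric in $(e,e')$, so $\sum_ew_t(e)A_t(e)=0$. The weights therefore always sum to one. Since $|A_t|\le1$ and $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, our fixed model satisfies

$$\sum_{t=1}^N(\tau A_t-\tau^2A_t^2)\le\log(1/\pi(e)). \tag{8}$$

By (3), $|v_{t+1}-v_t|\le4\tau v_t$. Moreover $v_t\le Cv_{t'}$ whenever $|t-t'|\le L$.

Let $\mathcal F_t$ be generated by the inputs and noises up to time $t$. All the models are $\mathcal F_0$-measurable, and $v_t$ is $\mathcal F_{t-1}$-measurable. Put

$$q_t(x)=1\{x\in R\}\sum_{e'}v_t(e'|x)1\{|\phi(x)-\phi_{e'}(x)|>r\},\qquad Q_t=\int q_t\,d\mu .$$

Then $EA_t^2\le EQ_t$.

Let $Z_t=\zeta_t-\gamma$ and $G(a)=E\tanh(a+Z_t)$. Write $a=\psi-(\phi+\phi_{e'})/2$. As $X_t$ is independent of $(\mathcal F_{t-1},Z_t)$,

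$$EA_t=E\int_R\sum_{e'}v_t(e'|x)\operatorname{sg}(\phi-\phi_{e'})\big\{G(a)+[\tanh(a+Z_t)-G(a)]\big\}\,d\mu. \tag{9}$$

The function $G$ has a positive continuous derivative, $G(0)=0$, and $|G(a)|\le\min(|a|,1)$. Suppose that $|\phi-\phi_{e'}|>r$. Then $\operatorname{sg}(\phi-\phi_{e'})\,a\ge r/2-|\phi-\psi|$. Hence $\operatorname{sg}(\phi-\phi_{e'})G(a)$ is at least $cr$ if $|\phi-\psi|\le r/4$, and at least $-\min(|\phi-\psi|,1)$ otherwise. The part of (9) containing $G(a)$ alone is therefore at least $crEQ_t-C\Delta$.

The bracketed part of (9) is caused by the dynamics. Let

$$T_i=\sum_j\sum_{p>i}|g_{p,j}W_{t-p,j}|,$$

so that $ET_i\le C\varrho^i$. Since $\tanh$ is 1-Lipschitz, for $t>L$ and $0\le i\le L$ we have

$$|E\{\tanh(a+Z_t)\mid\mathcal F_{t-i-1}\}-G(a)|\le T_i+ET_i .$$

Substitute into (9) the expansion

$$v_t=v_{t-L}+\sum_{i=0}^{L-1}(v_{t-i}-v_{t-i-1}).$$

The $i$th difference is $\mathcal F_{t-i-1}$-measurable, and its absolute value is at most $C\tau v_{t-L}$. So the bracketed part has absolute value at most

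$$2ET_L+C\tau\sum_{i<L}E\{Q_{t-L}(T_i+ET_i)\}\le C\tau EQ_t+C\varrho^L .$$

Here we used that $T_i-T_L$ is independent of $Q_{t-L}$, and that $Q_{t-L}\le\min(1,CQ_t)$.

For large $k$ we have $\varrho^L\le1/N$. The ratio $\tau/r=(l+2)^{-2}$ is as small as we wish once $l\ge l_0$. Taking expectations in (8), and bounding the first $L$ terms trivially, we get

$$\frac1N\sum_{t=1}^NEQ_t\le C\,\frac{1+\log(1/\pi(e))}{N\tau r}+C\,\frac\Delta r .$$

Let $x\in R$ and $|\hat\psi_l(x)-\psi(x)|>2r$. Then either $|\phi(x)-\psi(x)|>r/4$ or, by the definition of the median, $N^{-1}\sum_tq_t(x)\ge1/2$. Markov's inequality gives (7). □

For an integer $M$, let $F_j$ be the set of $u\in[1/M,1-1/M]$ such that $|m_j(u)|\le M$ and

$$|m_j(y)-m_j(u)|\le M|y-u|\quad\text{whenever }|y-u|<1/M. \tag{10}$$

If $u_i\in F_j$ and $u_i\to u$, then (10) gives $m_j(u_i)\to m_j(u)$, and so $u\in F_j$. Thus $F=\prod_jF_j$ is compact. These sets increase to $D$ as $M\to\infty$. It suffices to prove the theorems on each nonempty $F$ with $M$ large.

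We also need a counting bound. For $A>0$ and any $b>0$, the number of vectors in $\mathbb Z^K$ with $\ell_1$ norm $KA$ is at most $e^{bKA}(\sum_{z\in\mathbb Z}e^{-b|z|})^K$. Taking $e^b=1+1/A$ gives the bound $e^{KH(A)}$, where

$$H(A)=A\log(1+1/A)+\log(1+2A),\qquad H(0)=0.$$

For every $q>1$ we have $H(A)\le C_qA^{1/q}$. Hence a table of depth $i$ with $\log(1+|z|_p)\le C(i+1)$ for all $p$ contributes to $\log(1/\pi)$ at most

$$C(i+1)^2+\sum_{p\le i}2^pH(2^{-p}|z|_p). \tag{11}$$

**Lemma 2** There is $i_0$, with $2^{-i_0}<1/(2M)$, such that for every $i\ge0$ some model $e=(R,\phi)$ of the first kind has the following properties.

- The $j$th factor of $R$ is the union of the intervals of rank $i+i_0$ that meet $F_j$.
- On $R$ we have $|\phi-\psi|\le2^{-i}/4$.
- The numbers $\lambda_i=2^{-i}(1+\log(1/\pi(e)))$ satisfy $\sum_i\lambda_i^q<\infty$ for every $q>2$.

**Proof.** For large $i$ we construct a model of depth $i$ with error at most $C2^{-i}$. A shift of the index then gives the lemma.

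To describe the $j$th factor, put $z_I=1$ on the maximal dyadic intervals disjoint from $F_j$ that have rank at most $i$, and $z_I=0$ otherwise. The numbers $\alpha_p=2^{-p}|z|_p$ do not depend on $i$, and $\sum_p\alpha_p\le1$. After division by $2^i$, the sum in (11) is at most

$$C_q\sum_{p\le i}2^{p-i}\alpha_p^{1/q}.$$

This sequence belongs to $\ell_q$ by Young's convolution inequality.

The restriction of $m_j$ to $F_j$ is Lipschitz. Extend it to a Lipschitz function $\bar m_j$ vanishing at 0 and 1. By (10), $|m_j-\bar m_j|\le C2^{-i}$ on the $j$th factor. Integrating the Haar expansion of $\bar m_j'$ gives $\bar m_j=\sum_I\theta_I\Lambda_I$, where $|\theta_I|\le C|I|$. By Parseval's identity, the numbers

$$b_p=2^p\sum_{\operatorname{rank}I=p}\theta_I^2$$

are summable.

For $I$ of rank $p\le i$, let $z_I$ be $2^i(i-p+1)^2\theta_I$ rounded toward zero. Then $|a_z-\bar m_j|\le C2^{-i}$. Since $|z_I|\le z_I^2$,

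$$2^{-p}|z|_p\le4^{i-p}(i-p+1)^4b_p .$$

After division by $2^i$, the sum in (11) is now at most

$$C_q\sum_{p\le i}2^{-(i-p)(1-2/q)}(i-p+1)^{4/q}\,b_p^{1/q}.$$

For $q>2$ this also belongs to $\ell_q$. Finally, rounding $\gamma$ to a multiple of $2^{-i}$ adds $O(i+1)$ to $\log(1/\pi)$. □

Apply Lemma 1 to the model of Lemma 2 with $i=k-l$, for which $\Delta_l=0$. Denote by $B_{k,l}$ the set on the left side of (7). For $k\ge k_0$ and $l_0\le l\le k$ we obtain

$$E\mu(B_{k,l})\le\frac{C\lambda_{k-l}(l+2)^2}{Nr_l^3}\le C\lambda_{k-l}(l+2)^28^{-l}. \tag{12}$$

**Proof of Theorem 1.** Take $M$ so large that $|F|\ge9/10$. The sets $R$ of Lemma 2 lie in a fixed compact subset of $(0,1)^d$. Hence $|B_{k,l}|\le C\mu(B_{k,l})$.

Call a short interval $I$ *bad* if $|B_{k,l}|>1/10$, or if for some $j$

$$|\{x\in B_{k,l}:x_j\in I\}|>|I|/(10d).$$

There are at most $C|B_{k,l}|/\tau_l$ bad intervals. By (12),

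$$E\{\text{number of bad intervals}\}\le\frac{Ck^4}{Nr_l^4}. \tag{13}$$

Let $k$ and $l$ be large. Let $x\in F$, and suppose that no $x_j$ lies in a bad interval. The short interval containing $x_j$ lies in the $j$th factor of $R$, and $m_j$ differs on it from $m_j(x_j)$ by at most $M\tau_l\le r_l$.

With probability at least $7/10$ over $(y,z)$, all $d+1$ points appearing in (5) belong to $R\setminus B_{k,l}$. By additivity, expression (5) with $\psi$ in place of $\hat\psi_l$ equals $\psi(y)$. Therefore

$$|\tilde\psi_l(x)-\psi(x)|\le2(2d-1)r_l+dr_l\le5dr_l. \tag{14}$$

For (a), sum (13) over the levels with $r_l\ge N^{-1/4}k^{3/2}$. The sum is $O(k^{-2})$. So, almost surely, these levels have no bad intervals for large $k$. Now (14) and (6) give (a).

For (b), put

$$\Phi(u)=\sum_k\ \sum_{l:\ r_l\ge N^{-1/(4-s)}}P\{u\text{ lies in a bad interval at }(k,l)\},$$

the outer sum running over large $k$. Suppose that $x\in F$ and $\Phi(x_j)<\infty$ for all $j$. Then the asserted rate holds at $x$, by the Borel–Cantelli lemma, (14) and (6).

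Let $s<s'\le1$, and let $\nu$ be a measure with $\nu(I)\le C|I|^{s'}$ for all intervals. By (13),

$$\int\Phi\,d\nu\le C\sum_kk^4N^{-1+(4-s')/(4-s)}<\infty .$$

Frostman's lemma [16, Theorem 8.8] states that every Borel set of dimension greater than $s'$ carries a nonzero measure of this kind. Hence $\{\Phi=\infty\}$ has dimension at most $s$. Let $E_s$ be the union of these sets over $M$. □

**Proof of Theorem 2.** We begin with (b). Let $a>1/6$, and sum (12) over the pairs $(k,l)$ with $2^l\ge k^a$. By Hölder's inequality, the sum is at most

$$C\sum_l(l+2)^28^{-l}\sum_{l\le k\le2^{l/a}}\lambda_{k-l}\le C_q\sum_l(l+2)^28^{-l}2^{l(1-1/q)/a}.$$

This is finite for $q$ close enough to 2. Fubini's theorem, the Borel–Cantelli lemma and (6) show that the error is almost surely $O(k^ah)$ for $\mu$-almost every $x\in F$. This proves (b).

Part (a) uses models of the second kind. Its proof has three stages.

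*Localization.* Put $\kappa=1/(32d)$. For a compact product set $K=\prod_jK_j\subset F$ with $|K|>0$, let $R_j$ be the union of the intervals of rank $k$ meeting $K_j$, and let $R=\prod_jR_j$. For such an interval $I\subset R_j$, write $[I]=\{x\in R:x_j\in I\}$. Call $K$ *admissible* if there is $f_0>0$ such that, for all large $k$, all $j$ and all these $I$,

$$\int_{[I]}|f-f_0|\le\kappa f_0\,|[I]|. \tag{15}$$

Almost every $x\in F\cap\{f>0\}$ is a Lebesgue point of $f$ whose coordinates are density points of the $F_j$. Take $f_0=f(x)$ and a small dyadic cube $\mathcal Q$ containing $x$. From its $j$th side remove the complement of $F_j$. Remove also every dyadic subinterval $I$ for which the mean of $|f-f_0|$ over $\{y\in\mathcal Q:y_j\in I\}$ exceeds $\kappa f_0/2$.

By Markov's inequality applied to the maximal such intervals, the removed fraction tends to zero as $\mathcal Q$ shrinks. Taking compact subsets of what remains, we get a product set $K$ with $|K|\ge|\mathcal Q|/2$. It satisfies (15).

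By the density theorem, every subset of $F\cap\{f>0\}$ of positive measure therefore meets some admissible set in positive measure. So it suffices to prove (a) on an admissible $K$.

*Least squares on $R$.* Let $\mu_0$ be $f_0$ times Lebesgue measure. Intervals belonging to different coordinates are regarded as different. For two such intervals put $[I,I']=[I]\cap[I']$. Then $\mu_0[I]\asymp h$ and $\mu_0[I,I']\asymp h^2$.

Consider one block, and let $\hat\mu$ be the empirical distribution of its $h^{-3}$ inputs. By Bernstein's inequality, outside an event of probability $Ch^{-2}e^{-c/h}$, all pairs satisfy

$$|\hat\mu[I,I']-\mu[I,I']|\le\kappa(\mu[I,I']+\mu_0[I,I']).$$

By (15) we then have

$$|\hat\mu[I,I']-\mu_0[I,I']|\le\mu_0[I]\,b(I,I'),\qquad \sum_{I'\subset R_{j'}}b(I,I')\le4\kappa, \tag{16}$$

with nonrandom numbers $b(I,I')$. In particular $\mu_0[I]/2\le\hat\mu[I]\le2\mu_0[I]$.

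By (10), some additive step function $\phi^*$ is within $Ch$ of $m+E\zeta_t$ on $R$. Write the fit minus $\phi^*$ as $e_0+\sum_je_j(x_j)$, where $e_j$ has mean zero on $R_j$. For $I\subset R_j$ put $y(I)=e_0+e_j(I)$. Thus $e_0$ is the mean of $y$ over any $R_j$. The normal equations are

$$\hat\mu[I]\,y(I)+\sum_{j'\ne j}\sum_{I'\subset R_{j'}}\hat\mu[I,I']\,e_{j'}(I')=S(I),$$

where $S(I)=h^3\sum_t1\{X_t\in[I]\}(Y_t-\phi^*(X_t))$.

Since $e_{j'}$ has mean zero, $\hat\mu[I,I']$ may be replaced here by $\hat\mu[I,I']-\mu_0[I,I']$. Then (16) gives, componentwise,

$$|y|\le C|S|/h+\mathcal B|y|,$$

where $\mathcal B$ is a nonrandom nonnegative matrix with row sums at most $16d\kappa=1/2$. Iterating this inequality, we find that the fit differs from $\phi^*$ at $x\in R$ by at most

$$\sum_Ic(x,I)\,|S(I)|/h, \tag{17}$$

where the $c(x,I)\ge0$ are nonrandom and $\sum_Ic(x,I)\le C$.

Write $\zeta_t-E\zeta_t=\zeta_t'+\zeta_t''$, where $\zeta_t''$ collects the centred terms of (1) that originate before the block. By (2), $E(\sum_t|\zeta_t''|)^2\le C$. Thus $\sum_t|\zeta_t''|\le1/h$ outside an event of probability $Ch^2$. Outside both exceptional events,

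$$S(I)=S'(I)+O(h^2),\qquad S'(I)=h^3\sum_t1\{X_t\in[I]\}\zeta_t' .$$

The variables $(1\{X_t\in[I]\}-\mu[I])\zeta_t'$ are orthogonal, and $E(\sum_t\zeta_t')^2\le Ch^{-3}$. Hence $E|S'(I)|\le Ch^2$.

Consider (17) with $S'$ in place of $S$, for each of the $J$ blocks. These $J$ variables are independent and have means at most $C_1h$. Their median $V(x)$ therefore satisfies

$$P\{V(x)>ah\}\le(4C_1/a)^{J/2},\qquad a\ge C_1 .$$

With $a_0=4C_1\exp(2)$, integration gives

$$E\,V(x)1\{V(x)>a_0h\}\le Ch\exp(-J)\le Chk^{-2}.$$

*Conclusion.* Take the model of the second kind with the set $R$, and let $c_0$ be the multiple of $h$ nearest to $\gamma-E\zeta_t$. Outside an event of probability $CJh^2$ we have $|\phi-\psi|\le Ch+V$ on $R$. Consequently there is $l_1\ge l_0$ such that $\Delta_l\le Chk^{-2}$ for all $l\ge l_1$.

Describe $R$ as in Lemma 2, with $K_j$ in place of $F_j$. For $0\le A\le1$ and $k\ge2$ we have $H(A)\le C(A\log k+k^{-2})$, as one sees by treating $A\ge k^{-4}$ and $A<k^{-4}$ separately. Also $N\tau_lr_l=J2^k4^l(l+2)^{-2}$. By (11), the right side of (7) is therefore at most

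$$C2^{-l}\Big(k^{-2}+\sum_{p\le k}2^{p-k}\alpha_p\Big),\qquad\text{where }\sum_p\alpha_p\le d .$$

This is summable over $k$ and $l\ge l_1$. By Fubini's theorem, the Borel–Cantelli lemma and (6), the error is almost surely $O(h)$ for $\mu$-almost every $x\in K$. □

**Remark 2** In the mean, no logarithm is needed. Inequality (12) remains valid if the algorithm is run with $J=1$. For every $\mu$ and $M$, (6) then gives

$$E\int_F\min(|\hat\psi-\psi|,1)^2\,d\mu\le Ch^2+C\sum_{l=l_0}^kr_l^2(l+2)^28^{-l}=O(n^{-2/3}).$$

## 4. Optimality of the Rates

The lower bounds hold already for two channels without dynamics. In this section $X_t=(U_t,V_t)$ and

$$Y_t=m_1(U_t)+m_2(V_t)+\varepsilon_t, \tag{18}$$

where $\varepsilon_t$ is standard normal. Then $\gamma=0$ and $\psi=m$. By $\psi_n(x)$ we denote an arbitrary estimate, that is, a Borel function of $x$ and the first $n$ observations.

**Theorem 3** Let $0<s\le1$. For every sequence $\psi_n$ there is a system (18) with the following properties.

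- The input density satisfies $1/2\le f\le3/2$.
- Both characteristics are bounded, $m_1$ is continuously differentiable, and $m_2$ is differentiable almost everywhere. Both vanish and are differentiable at $1/2$.
- For every $v$ in a set of positive Lebesgue measure, $m_2$ is differentiable at $v$, and the set of $u$ for which $\psi_n(u,v)-\psi(u,v)$ is not $O(n^{-1/(4-s)})$ in probability has Hausdorff dimension at least $s$.

**Remark 3** The theorem shows that the dimension in Theorem 1(b) cannot be lowered. Small values of $s$ show that the exponent $1/4$ in Theorem 1(a) cannot be raised. After the logistic change of variables, these systems satisfy all assumptions of [9, Theorem 2]. So no algorithm attains the conjectured rate under those assumptions.

The next theorem concerns the rates of Theorem 2.

**Theorem 4** (a) Let the inputs in (18) be independent and uniform, and let $m_2=0$. Let $0<a_n=o((\log\log n/n)^{1/3})$. For every sequence $\psi_n$ there is an absolutely continuous $m_1$ such that, for almost every $x$,

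$$\limsup_n|\psi_n(x)-\psi(x)|/a_n=\infty\quad\text{almost surely.}$$

(b) There is a distribution $\mu$ with uniform marginals that has the following property. For every sequence $\psi_n$ there are absolutely continuous $m_1,m_2$ in (18), and a set of positive $\mu$-measure, on which the error is not $O(n^{-1/3}(\log n)^{1/6-\delta})$ in probability for any $\delta>0$.

**Proof of Theorem 3.** We construct a random system in stages $i=1,2,\dots$. At each stage $m_1$ is moved slightly up or down on a union of intervals. The direction is concealed by making $m_2$ and $f$ oscillate together on a small set of values of $v$.

*Parameters.* Put $s_i=si/(i+1)$ and $\kappa_i=4^{-i}$. Take an integer $K_i\ge2/(s_{i+1}-s_i)$.

There is a bounded random variable $\xi$ with $P\{\xi\ne1\}\le2^{-i}$ whose odd moments of order below $2K_i$ vanish. To see this, solve the Vandermonde system

$$\sum_{p=1}^{K_i}c_p(bp)^j=-(1-2^{-i}),\qquad j=1,3,\dots,2K_i-1 .$$

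Its solution is $O(1/b)$ as $b\to\infty$. For large $b$, put mass $1-2^{-i}$ at 1, mass $|c_p|$ at $bp\operatorname{sign}c_p$, and the remaining mass at 0. Let $B_i\ge1$ be a bound for $|\xi|$.

Next choose a negative power of two $h_i$, as small as is required below in terms of $i$ and the earlier stages. Let $q_i$ be an odd integer in $[h_i^{-s_i},3h_i^{-s_i}]$, and put

$$n_i=\lceil h_i^{s_{i+1}-4}\rceil,\qquad A_i=\kappa_ih_i,\qquad \theta_i=\frac{\kappa_iA_i}{2B_i}.$$

Since $s_{i+1}<s$, a small $h_i$ ensures that

$$\theta_i\ge i\,n_i^{-1/(4-s)}. \tag{19}$$

Finally choose a power of two $\ell_i\le\min(h_i,1/(in_i^2))$, and require $h_{i+1}\le\ell_i/2$.

*The exceptional set.* Let $S_i$ consist of the points within $h_i$ of a multiple of $1/q_i$. We define a probability measure $\nu$ on $\bigcap_iS_i$. Starting from $(0,1)$, divide the mass of each interval of stage $i-1$ equally among the intervals of $S_i$ that it contains. The largest mass $\nu_i$ at stage $i\ge2$ satisfies

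$$\nu_i\le\frac{\nu_{i-1}}{q_ih_{i-1}}\le h_i^{s_{i-1}}$$

if $h_i$ is small. An interval $I$ with $h_i\le|I|<h_{i-1}$, $i\ge3$, meets at most $q_i|I|+2$ intervals of $S_i$. Hence

$$\nu(I)\le|I|\nu_{i-1}/h_{i-1}+2\nu_i\le3|I|^{s_{i-2}}.$$

It follows that $\nu$ vanishes on every set of dimension less than $s$.

*The system.* Let $\varphi_i$ be a continuously differentiable function with values in $[0,1]$ and $|\varphi_i'|\le2/h_i$. Let it equal 1 on $S_i$ and vanish at distance at least $2h_i$ from the multiples of $1/q_i$. Since $q_i$ is odd and $h_i$ is small, $\varphi_i(1/2)=0$.

Call the dyadic intervals of length $h_i$ *rows*, and those of length $\ell_i$ *cells*. Stage $i$ has the following independent ingredients.

- A random sign $\sigma_i$.
- For each row $I$, a copy $\xi_I$ of $\xi$, except that $\xi_I=1$ in the two rows adjacent to $1/2$. We put $t_i(v)=(\xi_I-1)/(2B_i)$ for $v\in I$.
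- A function $\chi_i$ equal to $1$ on one half of each cell and to $-1$ on the other. The order of the halves is chosen by an independent fair coin for each cell.

Different stages are independent. Define

$$m_1=\sum_i\sigma_i\theta_i\varphi_i,\qquad m_2=\sum_iA_i\chi_i1\{t_i\ne0\},$$

$$f(u,v)=\prod_i\big(1+\sigma_i\kappa_i\varphi_i(u)t_i(v)\chi_i(v)\big).$$

Clearly $1/2\le f\le3/2$. As a function of $v$, the $i$th factor has mean 1 on each cell of stage $i$, where the earlier factors are constant. So $f$ is a density, and it remains one if a factor is deleted. The function $m_1$ is continuously differentiable because $\sum_i\theta_i/h_i<\infty$.

Fix $v$ that is not a dyadic rational. Almost surely, for all large $i$, the function $t_i$ vanishes on the row containing $v$ and on its neighbours. The finitely many remaining terms of $m_2$ are constant near $v$. For $y$ close to $v$ we thus have

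$$|m_2(y)-m_2(v)|\le2\sum_{i:\ h_i\le|y-v|}\kappa_ih_i=o(|y-v|).$$

The same bound holds at $v=1/2$. So, almost surely, the system has the first two properties in the theorem.

*The sign $\sigma_i$ cannot be recovered from $n_i$ observations.* Condition on all other stages and drop the index $i$. Let $f^\circ$ and $\psi^\circ$ be the density and the regression function with stage $i$ deleted. All distances below are in total variation.

First average over $\chi$. On the set where $V_1,\dots,V_n$ lie in different cells, the averaged density of the sample is a product. In that product the inputs have density $f^\circ$, and, given $X_t=(u,v)$, the variable $Y_t-\psi^\circ(X_t)$ has the law

$$\frac12\sum_{\chi=\pm1}\big(1+\sigma\kappa\varphi(u)t(v)\chi\big)\,\mathcal N\big(\sigma\theta\varphi(u)+A\chi1\{t(v)\ne0\},\,1\big). \tag{20}$$

The complement of that set has probability at most $n^2\ell\le1/i$.

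For $v\in I$, the mean of (20) is

$$\bar a=\sigma\varphi(u)(\theta+\kappa At(v))=\sigma\theta\varphi(u)\xi_I .$$

Let $a,a'$ be independent copies of the random location in (20). The $\chi^2$ divergence of (20) from $\mathcal N(\bar a,1)$ equals

$$E\exp((a-\bar a)(a'-\bar a))-1\le CA^4 .$$

By Pinsker's inequality, the sample is therefore within $1/i+C(nh^4)^{1/2}$ of a sample from the model

$$Y_t=\psi^\circ(X_t)+\sigma\theta\varphi(U_t)\xi_I+\varepsilon_t\quad\text{for }V_t\in I, \tag{21}$$

with input density $f^\circ$. Note that $nh^4\le2h^{s_{i+1}}$.

Now average (21) over the $\xi_I$. Given the inputs and $\sigma$, the rows are independent. In row $I$ there is a sufficient statistic with law $\mathcal N(\sigma b_I\xi_I,1)$, where

$$b_I^2=\theta^2\sum_{t:\ V_t\in I}\varphi(U_t)^2 .$$

Expand the shifted normal density by Taylor's formula in $L_1$. The terms of order below $2K$ are the same for both signs, because the odd moments of $\xi$ vanish. So the distance between the two laws in row $I$ is at most $C_K(Bb_I)^{2K}$. In the two rows adjacent to $1/2$ it is at most $b_I$.

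The quantity $(Bb_I)^2$ is at most $h^2$ times a binomial variable with mean at most $Cnqh^2$. Moreover $nqh^2\ge1$ and $nqh^4\le Ch^{s_{i+1}-s_i}$. Summing over the $1/h$ rows and averaging over the inputs, we bound the distance between the two signs by

$$C_Kh^{K(s_{i+1}-s_i)-1}+Ch^{(s_{i+1}-s_i)/2}.$$

Both exponents are positive. If each $h_i$ is small enough, the distance between the laws of the original sample under $\sigma_i=1$ and $\sigma_i=-1$ thus tends to zero, uniformly in the other stages.

*Conclusion.* Let $u\in\bigcap_iS_i$ and $v\in(0,1)$. With probability at least $1-2^{-i}$ we have $\psi(u,v)=\psi^\circ(u,v)+\sigma_i\theta_i$. An error smaller than $\theta_i$ then reveals $\sigma_i$. Hence the average over the random system of

$$\Pi_i(u,v)=P\{|\psi_{n_i}(u,v)-\psi(u,v)|\ge\theta_i\}$$

is at least $1/2-o(1)$.

By Fatou's lemma for bounded variables, $\Pi=\limsup_i\Pi_i$ has average at least $1/2$. By Fubini's theorem, some system with the first two properties satisfies $\iint\Pi\,d\nu\,dv\ge1/2$. For every $v$ in a set of positive measure, the set $\{u:\Pi(u,v)\ge1/4\}$ then has positive $\nu$-measure, and so has dimension at least $s$. In view of (19), the proof is complete. □

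**Proof of Theorem 4.** (a) Only even ranks $p\ge2$ are used. Let $\beta_p$ decrease to zero, with $1/p\le\beta_p\le1$, and put

$$\theta_p=\beta_p2^{-p},\qquad n_p=\lfloor8^{p-1}\beta_p^{-2}\log p\rfloor .$$

Then $\theta_p^3\asymp\beta_p\log\log n_p/n_p$, and $n_p\ge8^p$ for large $p$. If $\beta_p$ decreases slowly enough, $\theta_p/a_{n_p}\to\infty$.

Since $\beta_p\to0$, we can choose $\pi_p\in\{0,1/p\}$ with $\sum\pi_p=\infty$ and $\sum\pi_p\beta_p^2<\infty$. Let $m_1$ be a sum of tents $\theta_p\Lambda_I$, each interval $I$ of rank $p$ being included independently with probability $\pi_p$. The derivatives of the tents are orthogonal, and the expected sum of their squared norms is $4\sum\pi_p\beta_p^2$. So $m_1$ is almost surely absolutely continuous.

Fix $x=(u,v)$ and $p_0$. Let $\mathcal P$ be the set of even $p\ge p_0$ for which $u$ lies in the middle half of its interval of rank $p$. By independence of the binary digits, $\sum_{p\in\mathcal P}\pi_p=\infty$ for almost every $u$. So, almost surely, some tent over $u$ with rank in $\mathcal P$ is included.

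Condition on all the other tents. Let $\psi^\circ$ be their sum, and $P^\circ$ the corresponding law of the observations. Let $\mathcal E_p$ be the event that $p$ is the first element of $\mathcal P$ with

$$\psi_{n_p}(x)-\psi^\circ(x)>0.4\,\theta_p .$$

These events are disjoint, and $\mathcal E_p$ depends on the first $n_p$ observations.

Suppose that the first included tent over $u$ with rank in $\mathcal P$ has rank $p$. Then $\psi(x)-\psi^\circ(x)$ is at least $\theta_p/2$, and at most $\theta_{p'}/3$ for every even $p'<p$. Let $\mathcal G$ be the event that $|\psi_{n_{p'}}(x)-\psi(x)|\le\theta_{p'}/20$ for all $p'\in\mathcal P$. On $\mathcal G$ the event $\mathcal E_p$ occurs.

Furthermore, $\psi-\psi^\circ$ is bounded by $4\theta_p/3$ and is supported on a set of measure $2^{-p}$. The likelihood ratio of $n_p$ observations therefore has second moment under $P^\circ$ equal to

$$\Big(\int e^{(\psi-\psi^\circ)^2}d\mu\Big)^{n_p}\le\exp(4n_p\theta_p^22^{-p})\le p^{1/2}.$$

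Two applications of the Cauchy–Schwarz inequality give

$$P(\mathcal G)\le\sum_{p\in\mathcal P}\pi_p\,p^{1/4}P^\circ(\mathcal E_p)^{1/2}\le\Big(\sum_{p\ge p_0}p^{-3/2}\Big)^{1/2}.$$

The events $\mathcal G$ increase with $p_0$, while this bound tends to zero. So, almost surely, the error at time $n_p$ exceeds $\theta_p/20$ infinitely often. Fubini's theorem yields the required $m_1$.

(b) Split the binary digits of $u$ into consecutive blocks, the $i$th having $b_i+1$ digits, where $b_i=\lceil\log_2i\rceil+3$. Call a block *marked* if its last $b_i$ digits are zero. This has probability $p_i=2^{-b_i}\asymp1/i$, so almost every $u$ has infinitely many marked blocks.

Let $T$ change the first digit of every marked block. Up to a null set, $T$ is a measure preserving involution. Let $\mu$ be the law of $(U,T(U))$, with $U$ uniform.

Let $h_i$ be the length of the dyadic intervals determined by the first $i-1$ blocks. The map $T$ permutes these intervals. Put $\beta_i=i^{-1/2}/\log(i+1)$ and $\theta_i=\beta_ih_i$. With independent random signs $\sigma_I$, define

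$$m_1=\sum_i\sum_{|I|=h_i}\sigma_I\theta_i\Lambda_I,\qquad m_2=-\sum_i\sum_{|I|=h_i}\sigma_I\theta_i\Lambda_{T(I)} .$$

Both functions are absolutely continuous, since $\sum\beta_i^2<\infty$.

Changing $\sigma_I$ changes $\psi(u,T(u))$ by $\pm2\theta_i\Gamma_I(u)$, where

$$\Gamma_I(u)=\Lambda_I(u)-\Lambda_{T(I)}(T(u)).$$

This function vanishes outside $I$. Let $u\in I$.

- If the $i$th block is not marked, the relative positions of $u$ in $I$ and of $T(u)$ in $T(I)$ differ by at most $p_i/2$. Then $|\Gamma_I(u)|\le p_i$.
- If it is marked, one of these positions lies in $[0,p_i/2]$ and the other in $[1/2,1/2+p_i/2]$. Then $3/4\le|\Gamma_I(u)|\le1$.

Thus $\int\Gamma_I^2\le2p_ih_i$. For $n_i=\lfloor1/(8\theta_i^2p_ih_i)\rfloor$ observations, the Kullback–Leibler divergence between the two values of $\sigma_I$ is at most $1/2$. So is their total variation distance.

Suppose that the $i$th block of $u$ is marked. Then the error of $\psi_{n_i}$ at $(u,T(u))$ exceeds $\theta_i/2$ with probability at least $1/4$, on average over the signs. As in Theorem 3, Fatou's lemma and Fubini's theorem give fixed signs for which the upper limit of this probability is at least $1/8$ on a set of positive $\mu$-measure.

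Finally, $\theta_i^3\asymp\beta_i/(n_ip_i)$ and $\log n_i\asymp i\log i$. Hence $\theta_i=n_i^{-1/3}(\log n_i)^{1/6-o(1)}$. □

## 5. Concluding Remarks

For characteristics differentiable almost everywhere and a density locally bounded below, dependence between the inputs costs at most one dimension, however many channels there are. The exponent $1/(4-s)$ is that of an ordinary regression problem in dimension $2-s$.

Three matters are not settled here. The logarithmic factor in Theorem 1(a) is not claimed to be necessary. We do not know whether the factor $\log\log n$ in Theorem 2(a) can be dropped when only convergence in probability is required. Finally, Step 2 maintains weights on an infinite family of models, and it remains open whether the same rates can be attained in polynomial time.
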